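# How Much Information Can Ego-graphs Carry? Less Than Half of the Counting Bound at Two Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

Ego-graph information maximization (EGI) pre-trains a graph neural network by maximizing the mutual information between the $k$-hop ego-graph of a node and its embedding. This objective is at most the entropy of the ego-graph distribution, which is at most the logarithm of the number of possible ego-graphs. However, the ego-graphs of one graph overlap, and it appears not to have been asked whether any graph approaches this counting bound. In this work, we prove that, as the maximum degree grows, it can be approached if and only if $k=1$. For $k=2$, the default of EGI, the attainable fraction lies between $0.45$ and $0.49994$. For graphs without near-twin nodes it is exactly $\max_{x>0}(1-e^{-x})^2/x=0.40726\ldots$, so random graphs are optimal in that class but not in general. As a consequence, there is one source graph whose ego-graph distribution more than halves the untrained reconstruction loss on every target graph with the same degree bound.

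## 1 Introduction

Zhu et al. [1] study transfer learning by viewing a graph as a sample from a distribution of $k$-hop ego-graphs $g$. Their method EGI trains an embedding $z$ to maximize $\mathrm{MI}(g;z)=H(g)-H(g\mid z)$. The second term depends on the encoder. The first depends only on the graph, and it is what a perfect encoder would achieve. We ask how large it can be.

If every distribution of ego-graphs came from a graph, the answer would be the logarithm of their number. But each ego-graph must fit together with those of its neighbors, and the question is how much entropy this costs.

In this work, we show that the cost is negligible at one hop and a constant fraction at every larger radius (§3). At two hops it exceeds one half. The main tool is a dichotomy: either the walks from a node collide as often as in a Poisson model, or many edges have a short description that can be decoded inside any ego-graph. In §4 we construct graphs that match the resulting bound when there are no near-twins, and come within $10\%$ of it at two hops in general.

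## 2 Related Work

The entropy $H(g)$ appears in the reconstruction view of EGI [1, §3.1], where its size is not studied. Bordenave and Caputo [2] and Delgosha and Anantharam [3] count the large graphs with a prescribed neighborhood law. Their entropy is finite only for laws on trees, whereas our quantity is governed by short cycles.

Bounding the size of an ego-graph does not answer our question. Cames van Batenburg and Korsky [4] construct, for every $k$, regular graphs of degree $(1-o(1))d$ and diameter $k$ with $(1-o(1))d^k$ nodes. All their ego-graphs have asymptotically the largest possible numbers of nodes and edges.

The closest technical precedent is the count of $C_4$-free graphs by Kleitman and Winston [5], in which a few neighbors of a node confine the others to a small *container*. Morris and Saxton [6] extend that count to all even cycles. We need containers for any fixed improvement on Poisson coverage, with no forbidden subgraph, and they must be computable from one ego-graph. Our proof uses the Stein–Chen equation [7] and an optimization in the spirit of the dense model theorem [8]. Replacing edges by matchings to gain entropy, as in §4.2, is also done in [6].

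## 3 Information Capacity of Ego-graphs

Graphs are finite, simple and undirected, with maximum degree at most $d$. The radius $k$ is fixed, $d\to\infty$, and logarithms are natural.

### 3.1 Ego-graph information and the counting bound

**Definition 3.1 (Ego-graph).** Let $B(v)$ be the set of nodes within distance $k$ of $v$. The ego-graph $g_v$ is the subgraph induced on $B(v)$, rooted at $v$ and taken up to rooted isomorphism. The set of all possible ego-graphs is $\mathcal G_k(d)$.

As in [1], both edges across hops and edges within a hop are included.

**Definition 3.2 (Information capacity).** Let $\mu_G$ be the law of $g_v$ for a uniform node $v$ of $G$, and let $H_k(G)$ be its entropy. Put
$$I_k(d)=\sup_G H_k(G),\qquad c_k(d)=\frac{I_k(d)}{\log|\mathcal G_k(d)|}.$$

Thus $I_k(d)$ is the supremum of $\mathrm{MI}(g;z)$ over all graphs and encoders. For $k\ge2$, we show in Appendix A.1 that the counting bound is
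$$\log|\mathcal G_k(d)|=(k-1+o(1))\,\tfrac12 d^{k+1}\log d. \tag{1}$$

### 3.2 Capacity analysis based on collisions of walks

Define
$$\kappa=\max_{x>0}\frac{(1-e^{-x})^2}{x},\qquad \beta_k=\max_{\rho\ge0}\big(\rho-(1-\kappa)\rho^{k+1}\big)=\frac{k}{k+1}\big((k+1)(1-\kappa)\big)^{-1/k}.$$
The first maximum is at the positive root of $e^x=1+2x$, which exceeds $1.256$. Hence $\kappa=4x/(1+2x)^2<11/27$, which is equivalent to $\beta_2<1/2$. Numerically, $\kappa=0.40726\ldots$ and $\beta_2=0.499939\ldots$. Also $\beta_k<1$ for all $k\ge2$.

**Theorem 3.1 (Information capacity).** We have $c_1(d)\to1$. For every $k\ge2$,
$$\kappa-o(1)\le c_k(d)\le 1-\frac{1-\beta_k}{k-1}+o(1).$$
Moreover, $0.45<c_2(d)<1/2$ for all large $d$.

**Definition 3.3 (Twin-free graph).** A graph is *twin-free* if any two nodes have at most $d/\log^{16}d$ common neighbors.

**Theorem 3.2 (Sharp capacity without near-twins).** The supremum of $H_2(G)$ over twin-free graphs is $(\kappa+o(1))\log|\mathcal G_2(d)|$.

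*Proof.* The lower bounds of both theorems are proved in §4 and the upper bounds in Appendix A. ∎

**Remark 1.** The constants have a simple interpretation. If $d^k$ walks land at random in a region of $d^k/x$ nodes, they reach both ends of a fraction $(1-e^{-x})^2$ of its edges. This gives $\kappa$. A graph can avoid collisions by making some edges predictable, but such edges carry less information. If a fraction $\rho$ of the edges stays unpredictable, the walks made entirely of those edges still collide. This gives $\beta_k$.

**Use case of Theorem 3.1.** Consider a reconstruction model that learns the ego-graph distribution of a source $G_a$ exactly and is applied to a target $G_b$ without fine-tuning. Its log-loss is
$$\ell(G_a,G_b)=\sum_g\mu_{G_b}(g)\log\frac1{\mu_{G_a}(g)}.$$
The untrained uniform model has loss $\log|\mathcal G_k(d)|$ on every target.

**Corollary 3.3 (Universal source graph).** We have $\inf_{G_a}\sup_{G_b}\ell(G_a,G_b)=I_k(d)$. Hence, for $k=2$ and large $d$, one source graph has less than half of the untrained loss on every target. For $k=1$, no source saves a fixed fraction on every target.

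*Proof.* We use the maximum-entropy duality of Topsøe [9]. Gibbs' inequality gives $\ell(G_a,G_b)\ge H_k(G_b)$. Conversely, disjoint unions show that the closure of $\{\mu_G\}$ is convex. Let $\mu^*$ maximize the entropy on it. It has full support, because every ego-graph occurs in some graph and $-t\log t$ has infinite slope at $0$. Differentiating from $\mu^*$ towards $\mu_{G_b}$ gives $\sum_g\mu_{G_b}(g)\log(1/\mu^*(g))\le H(\mu^*)$. Now let $\mu_{G_a}\to\mu^*$. ∎

**Limitations.** For unrestricted graphs and $k\ge2$, we do not determine the limit of $c_k(d)$ or prove that it exists. The results are asymptotic and concern encoders of unlimited expressive power. Since $H_k(G)\le\log|V(G)|$, near-optimal sources are very large. Ours are disjoint unions of random graphs with $O(d^k)$ nodes each.

## 4 Graphs with Informative Ego-graphs

Let $\mathbf G$ be a random graph on $n=O(d^k)$ labelled nodes, with maximum degree at most $d$. Disjoint unions of its outcomes approximate the law of its ego-graph at a uniform node, and they preserve twin-freeness. Forgetting the labels loses at most $n\log n$ of entropy.

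Suppose some node pairs are designated *free*, and any $j$ given free pairs are all edges with probability at most $2p^j$. A labelled ego-graph with $j$ free edges then has probability at most $2p^j$. Therefore
$$I_k(d)\ \ge\ \log(1/p)\,\mathbb E\big[\text{number of free edges inside }B(v)\big]-O(n\log n). \tag{2}$$

### 4.1 Random graphs

For $k=1$, take $G(n,1/2)$ with $n=\lfloor 2d-2d^{2/3}\rfloor$, conditioned on maximum degree at most $d$. The condition holds with probability $1-o(1)$. A labelled ego-graph whose root has degree $j$ has probability at most $2\cdot2^{-\binom j2}$, and typically $j\sim d$. So $I_1(d)\ge(1-o(1))\binom d2\log2$. Since $|\mathcal G_1(d)|\le(d+1)2^{\binom d2}$, we get $c_1(d)\to1$.

For $k\ge2$, let $x$ attain $\kappa$, and take $G(n,p)$ with $n=\lceil d^k/x\rceil$ and $p=(d-d^{2/3})/n$. All pairs are free. Fix distinct nodes $v,w,w'$. By Chernoff bounds applied hop by hop, the ball of radius $k-1$ around $v$ in the graph without $w,w'$ has $(1+o(1))d^{k-1}$ nodes with probability $1-o(1)$. Each of $w,w'$ then has a neighbor in this ball with probability $1-e^{-x}+o(1)$. These two events are independent of each other and of the edge $ww'$. So the expected number of edges inside $B(v)$ is at least
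$$(1-o(1))\tfrac{nd}{2}(1-e^{-x})^2=(\kappa-o(1))\tfrac12d^{k+1}.$$
With probability $1-d^{-\omega(1)}$ the maximum degree is at most $d$ and, if $k=2$, the graph is twin-free. Conditioning on this changes the expectation negligibly. Now (1) and (2) give the lower bound $\kappa$ in both theorems.

### 4.2 Near-twins improve on random graphs

Let $k=2$ and $s=\lfloor d/4\rfloor$. Let $m\le3d/2$ be the largest prime with $m\equiv1\pmod4$, so that $m\sim3d/2$. Let $\Gamma_0$ be the Paley graph on $m$ nodes and $\Gamma_1$ its complement. Each is $\frac{m-1}2$-regular, and in each any two nodes have at least $\frac{m-5}4$ common neighbors.

Take clusters $(a,i)$ of $s$ nodes each, with *side* $a\in\{0,1\}$ and $i\in[m]$. Join $(0,i)$ completely to $(1,i)$. For each edge $ij$ of $\Gamma_a$, put an independent uniform perfect matching between $(a,i)$ and $(a,j)$. All degrees are at most $d$, and each side has $(\frac9{64}+o(1))d^3$ matching edges. The pairs within a side are free with $p=e/s$, because $s!/(s-j)!\ge(s/e)^j$.

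Let $v\in(a,i)$. Then $B(v)$ contains the whole opposite side. Indeed, $v$ is adjacent to all of $(1-a,i)$. It reaches $(1-a,j)$ through $(a,j)$ if $ij\in\Gamma_a$, and through $(1-a,i)$ otherwise.

Now consider a matching edge $ww'$ between $(a,j)$ and $(a,j')$, where $j,j'\ne i$. Condition on this matching and on all matchings at $(a,i)$. For each common $\Gamma_a$-neighbor $l\ne j'$ of $i$ and $j$, the node $w$ is matched to the neighbor of $v$ in $(a,l)$ with probability $1/s$. The analogous statement holds for $w'$. These events concern distinct matchings and so are independent. As $m/(4s)\to3/2$, the edge lies inside $B(v)$ with probability at least $(1-e^{-3/2})^2-o(1)$. By (1) and (2),
$$c_2(d)\ge\tfrac9{32}\big(1+(1-e^{-3/2})^2\big)-o(1)=0.45099\ldots-o(1).$$

## 5 Conclusion

Beyond one hop, the requirement that ego-graphs fit together costs a constant fraction of their possible information, and at two hops it costs more than half. This is also the fraction of the reconstruction loss that one source graph can save on all targets at once. The exact constant for unrestricted graphs, and its behavior as $k$ grows, remain open.

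## A Theory Details

Let $k\ge2$. Let $G=(V,E)$ have $n$ nodes, and let $N(w)$ be the set of neighbors of $w$. Put
$$L=\lceil\log^3d\rceil,\qquad h=d^{k-1},\qquad D=1+d+\dots+d^k .$$
Then $|B(v)|\le D$, and the ball $B_{k-1}(v)$ of radius $k-1$ has at most $2h$ nodes. Implicit constants and rates may depend on $k$ and on parameters declared fixed, but not on $G$. A *message* is a binary string whose decoding rule depends only on $d$, $k$ and those parameters.

We use four known results.

* **(T1)** [10, Corollary 6] Let $Z$ be a function of independent Bernoulli variables with means $p_i$, where the $i$th variable changes $Z$ by at most $c_i$. Then $\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\big(-t^2/(2\sum p_ic_i^2+\frac23t\max c_i)\big)$.
* **(T2)** [11] A sum of independent Bernoulli variables with means $p_i$ is within $\max p_i$ in total variation of the Poisson law with the same mean.
* **(T3)** [12] For an absolute constant $C$, any $t\ge2$ vectors and any $m\ge C\log t$, some linear map to $\mathbb R^m$ changes each inner product $\langle x,x'\rangle$ among them by at most $C\sqrt{(\log t)/m}\,\|x\|_2\|x'\|_2$.
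* **(T4)** [13] A graph with $n$ nodes and average degree $a$ has at least $na^j$ walks of length $j$.

### A.1 Predictable edges

Call $F\subseteq E$ *$\eta$-predictable* if the following holds for every numbered set $U$ of at most $D$ nodes. Some message of at most $\eta d^{k+1}\log d$ bits determines containers $C_w\subseteq U$ for $w\in U$, with $|C_w|\le hL^{3k+3}$, such that each edge of $F$ inside $U$ can be written as $wu$ with $u\in C_w$.

For $E'\subseteq E$, define its *visibility*
$$\operatorname{vis}(E')=\frac{2}{nd^{k+1}}\sum_v\#\{\text{edges of }E'\text{ inside }B(v)\}.$$

**Lemma A.1.** If $E=E'\cup F_1\cup\dots\cup F_t$, where $t=O(1)$ and each $F_i$ is $\eta$-predictable, then
$$H_k(G)\le\big(k-2+\operatorname{vis}(E')+2t\eta+o(1)\big)\tfrac12d^{k+1}\log d .$$

*Proof.* We encode $g_v$. Number $U=B(v)$ with $v$ first, and send $|U|$ and the $t$ messages with their lengths. Assign each edge inside $U$ to one endpoint and one container, using $U$ itself as the container for $E'$. For each node and container, send the number $j$ of assigned edges and their other endpoints.

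For a container of size at most $M$, this costs $j\log(M/d)+O(d)$ nats, since $\binom Mj\le(M/d)^je^d$. So an edge of $E'$ costs $(k-1+o(1))\log d$, any other edge costs $(k-2+o(1))\log d$, and the overhead is $O(dD)$. There are at most $dD/2$ edges. Finally, the entropy is at most the mean code length. ∎

With $t=0$, this code gives the upper bound in (1). For the lower bound, take the depth-$k$ tree whose internal nodes have degree $d$. Join the leaves of every two of its $d$ branches by a perfect matching. This gives at least $((d-1)^{k-1}!)^{\binom d2}/D!$ ego-graphs, which proves (1).

**Lemma A.2.** There is a spanning subgraph $G_0$ such that $E\setminus E(G_0)$ is $o(1)$-predictable and, for every set $C$ of at most $hL$ nodes:

1. at most $L^{3k}$ nodes start more than $h/L$ walks of length $k-1$ in $G_0$ that end in $C$;
2. every node starts at most $2kd^k/L^2$ walks of length $k$ in $G_0$ that end in $C$.

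If $k=2$ and $G$ is twin-free, we may take $G_0=G$.

*Proof.* A *block* is a pair $(T,C)$ of nonempty, possibly overlapping, sets with $|C|\le hL$, in which every node of $T$ has at least $d/L^2$ neighbors in $C$ and every node of $C$ has at least $L$ neighbors in $T$. While a block exists, delete its $T$–$C$ edges. Let $G_0$ be the result.

A node lies in at most $L^2$ of the sets $T$ and at most $d/L$ of the sets $C$. Listing these memberships for the nodes of $U$ takes $O(dD\log d/L)$ bits. Let $C_w$ be the union of the sets $C\cap U$ over the blocks with $w\in T$. It has size at most $hL^3$, so the deleted edges are $o(1)$-predictable.

For $|C|\le hL$, let $T(C)$ be the set of nodes with at least $2d/L^2$ neighbors in $C$ in $G_0$. Starting from $(T(C),C)$, remove one at a time the nodes that violate the degree condition for their side of a block. As $G_0$ has no block, this removes all adjacent pairs. Hence $2|T(C)|d/L^2\le|T(C)|d/L^2+L|C|$, that is, $|T(C)|\le L^3|C|/d$.

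Put $C_0=C$ and $C_{j+1}=T(C_j)$, and let $Q$ be the adjacency matrix of $G_0$ divided by $d$. Then $Q1_{C_j}\le1_{C_{j+1}}+2/L^2$, so $Q^j1_C\le1_{C_j}+2j/L^2$. Since $|C_{k-1}|\le L^{3k}$ and $C_k=\emptyset$, both claims follow.

Finally, let $k=2$ and suppose a twin-free graph has a block. Any two nodes share $o(d/L^5)$ neighbors. If $|T|\ge2L^3$, then $2L^3$ nodes of $T$ together have at least $(2-o(1))dL>|C|$ neighbors in $C$, which is impossible. Otherwise, a node of $T$ shares each of its neighbors in $C$ with another node of $T$, so $d/L^2\le2L^3\cdot o(d/L^5)$. This is also impossible. ∎

### A.2 Avoiding collisions makes edges predictable

A kernel $y:V\times V\to[0,1]$ is *$t$-sketchable* if, for all numbered sets $V',U$ with $|V'|\le t$ and $|U|\le D$, a message of $O(d^{k+1})$ bits determines $y$ on $V'\times U$ up to a uniform error $o(1)$.

**Lemma A.3 (Poisson dichotomy).** Fix $K,\delta,\eta>0$. Suppose we are given:

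* sets $S_w\subseteq N(w)$ and $A_u\subseteq A_u^+\subseteq B_{k-1}(u)$ such that, for each $u'$, at most $L^{3k}$ nodes $u$ have $|A_u\cap A^+_{u'}|>h/L$;
* a $4LD$-sketchable kernel $y$ with $\sum_vy(v,w)\le Kd^k$ for all $w$;
* a $(d^2/L^2)$-sketchable kernel $z\le y$, and prices $\tau:V\to[0,1]$ with $z(v,w)\le K\tau(v)$.

Put
$$X(v,w)=\#\{u\in S_w:v\in A_u\},\qquad Y(v,w)=\#\{u\in N(w):v\in A_u^+\}-X(v,w).$$
For large $d$ there are weights $q_w:V\to[0,1/L]$, each of total mass $O(d)$, and an $\eta$-predictable set $F\subseteq\{wu:u\in S_w\}$ with the following property. If
$$\lambda(v,w)=\sum_{u:\,v\in A_u}q_w(u),\qquad \operatorname{ex}(w)=\sum_v\Big[z\,1_{Y=0}\big(e^{-\lambda}-1_{X=0}\big)-\tau\,(X-\lambda)\Big],$$
then $\sum_w\max(\operatorname{ex}(w),0)\le4h|F|+\delta nd^k$.

Here and below, kernels are evaluated at $(v,w)$. The excess $\operatorname{ex}(w)$ measures how much better the sets $A_u$, $u\in S_w$, cover than a Poisson family of intensity $q_w$, when each visit to $v$ costs $\tau(v)$.

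*Proof.* Let $\gamma=\delta/10$ and $\phi(X,\lambda)=\int_0^1s^Xe^{-s\lambda}ds$. This function decreases in both arguments, is $\frac12$-Lipschitz in $\lambda$, and is at most $\min(\frac1{X+1},\frac1\lambda)$. Integrating the derivative of $s^Xe^{-s\lambda}$ gives the Stein–Chen identity
$$X\phi(X-1,\lambda)-\lambda\phi(X,\lambda)=e^{-\lambda}-1_{X=0}, \tag{3}$$
where the first term is $0$ if $X=0$.

**Step 1: choosing $q_w$ and $F$.** Fix $w$. Let $q_w$ maximize, over $q\in[0,1/L]^V$, the function
$$J(q)=\sum_v\Big[z\,1_{Y=0}\int_0^{\lambda}\phi(X,t)\,dt-\tau\lambda\Big]-\gamma h\sum_uq(u),$$
where $\lambda$ is computed from $q$. Each bracket is at most $2z\sqrt\lambda-z\lambda/K\le Kz$. Since $J(q_w)\ge J(0)=0$, the mass of $q_w$ is at most $K^2d/\gamma$.

The partial derivative of $J$ in $q(u)$ at $q_w$ is $h(\psi(u)-\gamma)$, where
$$\psi(u)=\frac1h\sum_{v\in A_u}\big[z\,1_{Y=0}\,\phi(X,\lambda)-\tau\big].$$
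By optimality, $q_w(u)>0$ implies $\psi(u)\ge\gamma$, and $\psi(u)>\gamma$ implies $q_w(u)=1/L$. In particular, only $O(Ld)$ nodes have $\psi(u)>\gamma$.

For $u\in S_w$, define $\psi'(u)\le2$ in the same way with $X-1$ in place of $X$. Put $F_w=\{u\in S_w:\psi'(u)>10\gamma\}$. By (3),
$$\operatorname{ex}(w)=h\sum_{u\in S_w}\psi'(u)-h\sum_uq_w(u)\psi(u)\le2h|F_w|+\delta d^k .$$
So $F=\{wu:u\in F_w\}$ satisfies the stated inequality. It remains to show that $F$ is predictable.

**Step 2: a score that isolates $F_w$.** Fix $U$. Let $\Pi$ be the set of nodes that lie in $A_u$ for more than $M=d^{k-2}L^{3k+2}$ nodes $u\in U$. Then $|\Pi|\le2dD/L^{3k+2}$.

Say that $u'$ *shadows* $u\in U$ if $u'=u$ or $|A_u\cap A^+_{u'}\cap\Pi|>h/L$. Each node shadows at most $L^{3k}+1$ nodes. Each $v$ lies in at most $2h$ sets $A^+_{u'}$, so at most $2L|\Pi|$ nodes shadow a node other than themselves. Hence there are $O(dD/L)$ shadowing pairs.

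Define $X^u,Y^u,\lambda^u$ by omitting from $X,Y,\lambda$ the contributions of the nodes that shadow $u$. For $u,w\in U$, put
$$\sigma(u,w)=\frac1h\Big[\sum_{v\in A_u\cap\Pi}z\,1_{Y^u=0}\,\phi(X^u,\lambda^u)+\sum_{v\in A_u\setminus\Pi}y-\sum_{v\in A_u}\tau\Big]. \tag{4}$$
If $u\in F_w$, then $X^u\le X-1$, $Y^u\le Y$ and $\lambda^u\le\lambda$ on $A_u$. So $\sigma(u,w)\ge\psi'(u)>10\gamma$.

On the other hand, for fixed $w$ we have $\sigma(u,w)\le3\gamma$ unless $u$ is one of:

* the $O(Ld)$ nodes with $\psi(u)>\gamma$;
* the $O(L^{3k}d)$ nodes shadowed by a neighbor of $w$;
* the $O(L^{3k}d)$ nodes whose shadowing nodes have $q_w$-mass above $\gamma$;
* the $O(Md)$ nodes with $\sum_{v\in A_u\setminus\Pi}y>\gamma h$.

The last two counts follow from Markov's inequality, as the corresponding sums over $u\in U$ are $O(L^{3k}d)$ and at most $MKd^k$. In total there are $O(hL^{3k+2})$ exceptions.

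It therefore suffices to send a message that determines every $\sigma(u,w)$ within $3\gamma$. The container $C_w$ then consists of the nodes whose estimate exceeds $7\gamma$.

**Step 3: recovering $\phi$ from thinned counts.** Let $\pi\in(0,1)$ be a constant, chosen at the end. We claim that some finitely supported $f:\mathbb N^3\to\mathbb R$ satisfies
$$\big|\mathbb E f\big(\mathrm{Bin}(X,\pi),\mathrm{Bin}(Y,\pi),\mathrm{Poi}(\pi\lambda)\big)-1_{Y=0}\,\phi(X,\lambda)\big|\le\gamma \tag{5}$$
for all $(X,Y,\lambda)\in\Omega=\mathbb N^2\times[0,\infty)$, where the three variables are independent.

The target function and all point probabilities of the triple are continuous functions on $\Omega$ that vanish at infinity. Suppose a finite signed measure $\nu$ annihilates all the point probabilities. Taking generating functions gives
$$\int(1-\pi s_1)^X(1-\pi s_2)^Ye^{-\pi s_3\lambda}\,d\nu=0\qquad\text{for all }s\in[0,1]^3 .$$
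So the Laplace transform of $\nu$ vanishes on an open set, and $\nu=0$. By the Hahn–Banach theorem, the point probabilities span a dense subspace of $C_0(\Omega)$. This proves (5).

**Step 4: estimating the score.** For each $w\in U$, form $T_w$ by keeping each neighbor of $w$ with probability $\pi$. Form $T'_w$ by keeping each $u'\in V$ with probability $\pi q_w(u')$. All coins are independent.

Fix $u,w\in U$. For $v\in A_u\cap\Pi$, let $\tilde X$ and $\tilde Y$ count the members of $T_w$ that contribute to $X^u$ and $Y^u$. Let $\tilde Z$ count the members $u'$ of $T_w'$ that have $v\in A_{u'}$ and do not shadow $u$. These three counts are independent. By (5) and (T2), the mean of
$$\Sigma=\frac1h\sum_{v\in A_u\cap\Pi}z\,f(\tilde X,\tilde Y,\tilde Z)$$
is within $2\gamma+o(1)$ of the first term of (4).

If $X^u+Y^u+\lambda^u>\sqrt L$, then the term of $v$ vanishes except with probability $e^{-\Omega(\sqrt L)}=d^{-\omega(1)}$, because $f$ has finite support. Consider the sum of the remaining terms. A coin changes it by at most $c_i$, defined as $2\|f\|_\infty/h$ times the number of remaining $v$ at which that coin is counted. Shadowing nodes were omitted, so $c_i=O(1/L)$. The bound $\sqrt L$ gives $\sum p_ic_i=O(\sqrt L)$. Thus $\sum p_ic_i^2=O(L^{-1/2})$. By (T1) with $t=L^{-1/20}$, we have $\Sigma=\mathbb E\Sigma+o(1)$ except with probability $d^{-\omega(1)}$.

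Next, form $V'$ by keeping each node of $\bigcup_{u\in U}A_u$ independently with probability $L/h$. In $\Sigma$ and in the other two terms of (4), restrict the sum to $V'$ and replace $1/h$ by $1/L$. The summands are bounded, so by (T1) this changes the total by $o(1)$, except with probability $d^{-\omega(1)}$.

By a union bound over $d^{O(1)}$ events and Markov's inequality, some outcome has all estimates within $3\gamma$ and satisfies
$$|A_u\cap V'|\le4L\ \ (u\in U),\qquad|V'\cap\Pi|\le d^2/L^2,\qquad\sum_{w\in U}(|T_w|+|T'_w|)\le2\pi(1+K^2/\gamma)\,dD .$$

**Step 5: the message.** For this outcome, send:

1. each set $A_u\cap V'$, $u\in U$, marking the nodes in $\Pi$ and giving prices to precision $1/d$;
2. the sketches of $y$ on $V'\times U$ and of $z$ on $(V'\cap\Pi)\times U$;
3. the sets $\{u':v\in A_{u'}\}$ and $\{u':v\in A^+_{u'}\}$ for each $v\in V'\cap\Pi$;
4. all shadowing pairs;
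5. the sets $T_w$, $T_w\cap S_w$ and $T'_w$ for $w\in U$.

These determine all the estimates up to $o(1)$. Fewer than $d^{k+2}$ nodes are mentioned, so after renumbering each name takes $O(k\log d)$ bits. Items 1–4 take $o(d^{k+1}\log d)$ bits. Item 5 takes at most $\frac\eta2d^{k+1}\log d$ bits if $\pi$ is small enough in terms of $k,K,\gamma,\eta$. ∎

### A.3 From edges to nodes

Lemma A.3 concerns the nodes that walks reach, while visibility counts edges. The next lemma connects the two. Write $b(v,w)=1_{w\in B(v)}$.

**Lemma A.4.** Fix $\varepsilon\in(0,1)$. Let $R\subseteq G_0$ have all nonzero degrees at least $\varepsilon d$, and put $r_w=\deg_R(w)/d$. There is a kernel $y$ with row and column sums $O(d^k)$ such that $y$ and its transpose are $4LD$-sketchable and
$$\operatorname{vis}(R)\le\frac1{nd^k}\sum_{v,w}r_w\,(2yb-y^2)+2\varepsilon .$$

*Proof.* Let $P$ be the random walk matrix on the non-isolated nodes of $R$. It is self-adjoint for the inner product with weights $r_w$. Writing $b_v=b(v,\cdot)$, we have $nd^k\operatorname{vis}(R)=\sum_v\langle b_v,Pb_v\rangle_r$.

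Let $p(t)=1-(1-t^{2k})^m$, with the constant $m$ so large that $t\le1-(1-p(t))^2+\varepsilon$ on $[-1,1]$. Then
$$\langle b_v,Pb_v\rangle_r\le\|b_v\|_r^2-\|b_v-p(P)b_v\|_r^2+\varepsilon D .$$
Let $y(v,\cdot)$ be $p(P)b_v$ clipped to $[0,1]$, and let it be $0$ at isolated nodes of $R$. Clipping does not increase the distance to $b_v$, so the stated inequality follows. Every $P^j$ has row sums $1$ and, by reversibility, column sums at most $1/\varepsilon$. This bounds the row and column sums of $y$.

The $w$th row of $p(P)$ has $\ell_1$-norm $O(1)$. Since $t^k$ divides $p$, Lemma A.2(2) shows that its absolute mass on any $hL$ nodes is $O(1/L^2)$. Let $a_w$ be this row with its $hL$ largest entries in absolute value set to zero. Then $(p(P)b_v)(w)=a_w\cdot b_v+o(1)$ and $\|a_w\|_2^2=O(1/(hL^3))$. Hence $\|a_w\|_2^2\|b_v\|_2^2=O(d/L^3)$.

Apply (T3), in dimension $\lceil d/L^2\rceil$, to the $O(LD)$ vectors $a_w,b_v$ needed for a sketch. The error in $a_w\cdot b_v$ is $O(\sqrt{\log d/L})=o(1)$. Sending the images with $O(\log d)$ bits per coordinate takes $O(dD\log d/L)$ bits. The same argument applies to the transpose. ∎

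We will also use the following pointwise bound. For $y\in[0,1]$ and $\lambda\ge0$,
$$2y\big(1-1_{Y=0}\,e^{-\lambda}\big)-y^2-\kappa\lambda\le1_{Y>0}. \tag{6}$$
For $Y>0$ it holds because $2y-y^2\le1$. For $Y=0$ the left side is at most $(1-e^{-\lambda})^2-\kappa\lambda\le0$.

### A.4 Proof of the upper bound in Theorem 3.1

Fix a small $\varepsilon>0$. Start with $R=G_0$ and $E_0=\emptyset$, and repeat the following round.

1. While some node has degree in $(0,\varepsilon d)$ in $R$, move its edges from $R$ to $E_0$.
2. Take $y$ from Lemma A.4. Let $S_w$ be the set of $R$-neighbors of $w$, let $A_u$ be the set of endpoints of the walks of length $k-1$ from $u$ in $R$, and let $A_u^+=B_{k-1}(u)$. Apply Lemma A.3 with $z=y$, $\tau=\kappa/2$, $\delta=\varepsilon$ and $\eta=\varepsilon^2$. Its first hypothesis holds by Lemma A.2(1).
3. If $|F|>\varepsilon nd$, delete $F$ from $R$ and start a new round. Otherwise stop.

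At most $1/\varepsilon$ sets $F$ are deleted. Each node is treated in step 1 at most once, so $|E_0|\le\varepsilon nd$. An edge lies inside at most $D$ balls, so $\operatorname{vis}(E_0)\le4\varepsilon$. For the final $R$, Lemma A.1 gives
$$H_k(G)\le\big(k-2+\operatorname{vis}(R)+8\varepsilon+o(1)\big)\tfrac12d^{k+1}\log d. \tag{7}$$
In the last round, $\sum_w\max(\operatorname{ex}(w),0)\le5\varepsilon nd^k$.

If $r_w>0$, then $b=1-1_{X=0}1_{Y=0}$. So (6) gives
$$\sum_v(2yb-y^2)\le\sum_v\big(1_{Y>0}+\kappa X\big)+2\operatorname{ex}(w).$$
Let $W_w$ be the number of walks of length $k$ from $w$ in $R$. Then $\sum_vX\le W_w$. A node with $Y>0$ ends a walk of length at most $k$ from $w$ in $G$ that is not one of these. So $\sum_v1_{Y>0}\le D-W_w$.

Let $\rho$ be the mean of $r_w$. The sum $\sum_wdr_wW_w$ counts the walks of length $k+1$ in $R$, so it is at least $n(\rho d)^{k+1}$ by (T4). Lemma A.4 now yields
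$$\operatorname{vis}(R)\le\rho-(1-\kappa)\rho^{k+1}+12\varepsilon+o(1)\le\beta_k+12\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, (1) and (7) give $c_k(d)\le(k-2+\beta_k)/(k-1)+o(1)$. ∎

### A.5 Proof of the upper bound in Theorem 3.2

Now $k=2$ and $G_0=G$. We run the same rounds, but apply Lemma A.3 once from each end of a walk, again with $\delta=\varepsilon$ and $\eta=\varepsilon^2$. Call the edges of $R$ *red* and all other edges *blue*. Among the walks $w,u,v$:

* $X_1$ counts those with $wu$ red;
* $X_2$ counts those with $wu$ blue and $uv$ red;
* $Y_2$ counts those with both edges blue.

**First application.** Take $A_u=A_u^+=N(u)$, let $S_w$ be the set of red neighbors of $w$, and put $z=y$ and $\tau=\kappa/2$. The counts $(X,Y)$ of the lemma are $(X_1,X_2+Y_2)$. We obtain $\lambda_1(v,w)=\sum_{u\in N(v)}q_w(u)$ and excesses $\operatorname{ex}_1(w)$.

**Second application.** Exchange the roles of $v$ and $w$. Let $A_u=A_u^+$ be the set of blue neighbors of $u$, and let $S_v$ be the set of red neighbors of $v$. Use the kernel $z=r_w\,y\,e^{-\lambda_1}\le y$ and the price $\kappa r_w/2$ at $w$. The counts are $(X_2,Y_2)$. We obtain $\lambda_2$ and excesses $\operatorname{ex}_2(v)$.

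In both applications, the first hypothesis follows from Lemma A.2(1) because $G_0=G$. For the second, we must also sketch $e^{-\lambda_1}$ for at most $d^2/L^2$ nodes $w$ and at most $D$ nodes $v$. Independently, put each $u$ in a set $Z_w$ with probability $Lq_w(u)$, and in one common set $Z$ with probability $L^{-1/2}$. Send the sets $Z_w$ and $N(v)\cap Z$, in an expected $O(d^3\log d/\sqrt L)$ bits. By (T1),
$$\big|L^{-1/2}|Z_w\cap Z\cap N(v)|-\lambda_1\big|\le L^{-1/20}(1+\lambda_1)$$
except with probability $d^{-\omega(1)}$. So some outcome determines all the required values of $e^{-\lambda_1}$ up to $o(1)$ with $O(d^3)$ bits. Together with the values $r_w$ and the sketch of $y$, this sketches $z$.

**Conclusion.** If either application returns more than $\varepsilon nd$ edges, delete that set and start a new round. At the end, (7) holds, and the positive excesses of each application sum to at most $5\varepsilon nd^2$.

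Apart from $O(nd)$ pairs, $b=1-1_{X_1=X_2=Y_2=0}$. Substituting the definitions of the two excesses gives
$$\begin{aligned}\sum_{v,w}r_w(2yb-y^2)={}&\sum_{v,w}r_w\Big[2y\big(1-1_{Y_2=0}\,e^{-\lambda_1-\lambda_2}\big)-y^2+\kappa(X_1+X_2-\lambda_1-\lambda_2)\Big]\\&+2\sum_wr_w\operatorname{ex}_1(w)+2\sum_v\operatorname{ex}_2(v)+O(nd).\end{aligned}$$
By (6), the bracket is at most $\kappa(X_1+X_2+Y_2)+(1-\kappa)Y_2$. Also $\sum_v(X_1+X_2+Y_2)\le d^2$.

Let $\theta_wd$ be the blue degree of $w$, so that $r_w\le1-\theta_w$. Then
$$\sum_{v,w}r_wY_2\le d\sum_{\text{blue edges }wu}\big[(1-\theta_w)\theta_u+(1-\theta_u)\theta_w\big]\le\frac{d^2}2\sum_w\theta_w ,$$
because each term of the middle sum is at most $1$. By Lemma A.4 and $\kappa>1/3$,
$$\operatorname{vis}(R)\le\frac1n\sum_w\Big[\kappa(1-\theta_w)+\frac{1-\kappa}2\,\theta_w\Big]+22\varepsilon+o(1)\le\kappa+22\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, (1) and (7) complete the proof. ∎
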